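# Networked Anti-Coordination Games via Cuts and 4-Cycles: Short Proofs for Equilibria and Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

In a networked anti-coordination game, an agent plays 1 exactly when enough of the agents it observes play 0. It observes either its neighbors and itself (the *self essential* mode) or only its neighbors (the *self non-essential* mode). Qiu et al. (AAAI 2023) settled the equilibrium problem for these games on connected undirected graphs with $m$ edges, and bounded their convergence time. In the first mode, deciding whether a pure Nash equilibrium exists is **NP**-complete and counting equilibria is **#P**-hard, even on bipartite graphs. In the second, an equilibrium can be computed in $O(m^2)$ time. Synchronous dynamics in either mode, and sequential dynamics in the second mode, reach a cycle of length at most 2 within $O(m)$ steps. We give short proofs of all these results. The reduction uses one 4-cycle per variable and one vertex per clause of a monotone formula. The algorithm and the three convergence bounds follow from a single count of cut edges, with no energy function and no preprocessing of thresholds.

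## 1 Introduction

Anti-coordination games describe agents who benefit from acting differently from those around them, such as firms choosing products or commuters choosing routes. On a network with two actions, best responses are given by thresholds, so repeated play is a Boolean dynamical system. Agents may update *synchronously* or *sequentially*. They may count their own current action (*self essential*, **SE**) or ignore it (*self non-essential*, **SN**).

Qiu, Chen, Marathe, Ravi, Rosenkrantz, Stearns and Vullikanti [13] asked two questions about the four resulting classes. How hard is it to decide whether a pure Nash equilibrium (NE) exists and to find one (EQE/EQF)? How long do the dynamics take to converge (Conv)? Their main result is the classification in Table 1, which comprises Theorems 4.2, 4.5 and 5.3 of [13] and the sequential bound in its Section 4.2. Their proof uses a reduction with several kinds of gadgets and two separate potential functions. We reprove the whole classification by simpler means.

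**Main Contributions**

- **Intractability.** Under the SE mode, a 4-cycle with all thresholds equal to 2 stores one bit, and a vertex with threshold 1 checks a clause. These two pieces give a parsimonious reduction whose graphs are connected and bipartite. Its correctness can be read off from the stability condition for a single vertex.
- **Finding an NE and convergence.** Under the SN mode, with one vertex updating at a time, a state change may shrink the cut between the two actions. However, *two opposite changes of the same vertex together enlarge it by at least 2, whatever the threshold*. This fact gives the SN algorithm and the sequential bound. With the known bipartite doubling of a network [1, 4], it also gives the synchronous bound for both modes at once.
- **Special classes.** The stability condition also gives a short proof of the remaining theorem of [13], on four classes of SE games that are solvable in linear time.

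| Problem | SN, synchronous | SE, synchronous | SN, sequential | SE, sequential |
|---|---|---|---|---|
| EQE / EQF | always exists / $O(m^2)$ | **NP**-hard | always exists / $O(m^2)$ | **NP**-hard |
| Conv | $6m+2n$ | $6m+5n$ | $3m+n$ | none claimed |

**Table 1: The classification of [13], with the step bounds proved here.** The graph is connected and undirected, with $n$ vertices and $m\ge1$ edges, so each step bound is $O(m)$. SE sequential dynamics can have long limit cycles, and [13] claims no bound for them either.

The only outside result used for Table 1 is that 3SAT is **NP**-complete and that counting the satisfying assignments of a 3CNF formula is **#P**-complete [14].

## 2 Related Work

**The existence of NE.** Our reduction is a simplification of the one in [13], from which we keep the threshold-1 clause vertex. That reduction attaches a copy of $K_{3,3}$ to each literal and uses two further gadgets to make opposite literals disagree. We replace $K_{3,3}$ by a 4-cycle and let ordinary clauses do the work of the other gadgets, through the standard passage to monotone formulas (whose hardness is due to Gold [5]).

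When all thresholds are 2, the zero sets of SE equilibria are the independent 2-dominating sets. Bednarz, Hernández-Cruz and Włoch [2] showed that deciding whether a general graph has such a set is **NP**-complete; we have not compared their reduction with ours. Nagy [11] notes that the 4-cycle has two such sets. Kun, Powers and Reyzin [10] use degree-2 vertices to force colors in their hardness proof for strictly stable colorings.

**Limiting behavior.** The usual tool for symmetric threshold networks is an energy function with edge terms and threshold-dependent vertex terms. It is due to Hopfield [8] for sequential updates and to Goles, Fogelman-Soulié and Pellegrin [6] for synchronous ones; see also Poljak and Turzík [12]. This classical theory already yields $O(m)$ bounds for the present games. The potentials in [13], and that of Klimm and Stahlberg [9] for public goods games, are of this type.

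**Counting cut edges.** If every agent opposes the majority of its neighbors, the size of the cut is itself a potential [10]. The proofs closest to ours first transform the network so that a cut argument applies. Bruck [3] takes this route, using the observation of Bruck and Goodman [4] that synchronous updates are sequential updates on a doubled graph. Adam, Dahleh and Ozdaglar [1] apply this doubling, then a second expansion that turns all thresholds into majority rules, and then count edges.

We borrow the doubling. The simplification is that arbitrary thresholds need neither vertex terms nor a further transformation, because they cancel when opposite state changes are paired. Comparing opposite transitions of one vertex is an idea from the proof by Goles and Olivos [7] that periods are at most 2. Here we apply it to the size of the cut.

## 3 Preliminaries and Problem Definition

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m$ edges. Unless stated otherwise, $G$ is undirected and connected with $m\geq 1$, so $n\le m+1$. A vertex $v$ has neighborhood $N(v)$, degree $d(v)$ and an integer threshold $\tau(v)$, written $\tau_1(v)$ in [13]. A *configuration* is a map $C:V\to\{0,1\}$. We write $z(v)$ for the number of vertices of $N(v)$ currently in state 0.

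**Update rules.** Put $\Gamma(v)=N(v)$ under the SN mode and $\Gamma(v)=N(v)\cup\{v\}$ under the SE mode. *Updating* $v$ sets its state to 1 if at least $\tau(v)$ vertices of $\Gamma(v)$ are in state 0, and to 0 otherwise. An update that changes the state is a *flip*. A vertex is *stable* if updating it would not flip it. A synchronous time step updates all vertices at once. A sequential time step updates each vertex once, in a fixed order, always using the current states.

**Limit cycles.** Let $C_t$ be the configuration after $t$ time steps. A configuration left unchanged by a time step is a *fixed point*. As in [13], the NE of the game are the fixed points. The dynamics *converge within $T$ steps* if $C_{t+2}=C_t$ for some $t\le T$, so that $C_t$ is a fixed point or lies on a 2-cycle.

**Definition 3.1 (Equilibrium problems).** Given $G$, $\tau$ and the mode, EQE asks whether there is an NE, EQF asks for an NE if there is one, and #EQE asks for the number of NE.

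**Definition 3.2 (Convergence).** Conv asks for a bound $T$ such that the dynamics converge within $T$ steps from every $C_0$.

## 4 Equilibrium Existence and Finding

A time step updates each vertex exactly once, so it preserves a configuration only if no update is a flip. This gives the following.

**Observation 4.1.** *Under either update scheme, a configuration is a fixed point if and only if every vertex is stable.*

The equilibrium problems are therefore the same for both schemes.

### 4.1 Intractability for the *self essential* mode

Under the SE mode, a vertex in state 0 counts itself. Hence $v$ is stable if and only if

$$
\big(C(v)=1 \text{ and } z(v)\ge\tau(v)\big)\quad\text{or}\quad\big(C(v)=0 \text{ and } z(v)\le\tau(v)-2\big). \tag{1}
$$

**Theorem 4.2.** *Under the SE mode and either update scheme, EQE is **NP**-complete and #EQE is **#P**-complete. This holds even for connected bipartite graphs with thresholds in $\{1,2\}$. In particular, EQF is **NP**-hard.*

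*Proof.* Condition (1) can be checked in linear time, which gives membership in **NP** and **#P**.

*The formula.* Take a 3CNF formula. For each variable $x$, replace $\neg x$ throughout by a new variable $x'$, and then add the clauses $(x\vee x')$ and $(\neg x\vee\neg x')$. Finally, add the disjunction of all the variables, which is a redundant clause. The resulting formula $f$ has as many satisfying assignments as the original. It is *monotone*: each clause has only positive or only negative literals.

*The graph.*

- For each variable $x$ of $f$, take a 4-cycle with all thresholds 2, and label two adjacent vertices $x$ and $\neg x$.
- For each clause of $f$, take a vertex with threshold 1, and join it to the literals of that clause.

The redundant clause makes the graph connected. To see that it is bipartite, 2-color each cycle with $x$ on the left and $\neg x$ on the right. Then put positive clauses on the right and negative clauses on the left.

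*The fixed points.* By (1), a clause vertex is stable if and only if it is in state 1 and one of its literals is in state 0. Suppose all clause vertices are stable. They then contribute nothing to $z(v)$ for any cycle vertex $v$. So by (1), $v$ is stable if and only if both of its cycle neighbors have the state opposite to its own.

Thus a fixed point is exactly a choice of one of the two alternating patterns on each cycle such that every clause has a literal in state 0, with all clause vertices in state 1. Reading state 0 as "true" gives a bijection between fixed points and satisfying assignments of $f$. ∎

### 4.2 Finding NE under the *self non-essential* mode

An edge is *cut* if its endpoints have different states. The *gain* of a flip is the change it causes in the number of cut edges; it may be negative.

**Lemma 4.3.** *Consider the SN mode on any simple undirected graph, not necessarily connected, with $n$ vertices, $m$ edges and arbitrary integer thresholds. From any configuration, any sequence of single-vertex updates contains at most $3m+n$ flips.*

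*Proof.* It suffices to treat finite sequences. Fix a vertex $v$.

- A flip of $v$ from 0 to 1 occurs when $v$ has some number $z\ge\tau(v)$ of neighbors in state 0. Its gain is $2z-d(v)$.
- A flip of $v$ from 1 to 0 occurs when $v$ has some number $z'<\tau(v)$ of such neighbors. Its gain is $d(v)-2z'$.

One flip of each kind therefore has total gain $2(z-z')\ge2$.

The flips of $v$ alternate in kind. They can thus be grouped into such pairs with at most one left over, and a leftover flip has gain at least $-d(v)$. If $v$ flips $k_v$ times, its flips have total gain at least $k_v-1-d(v)$.

The gains of all flips add up to the final number of cut edges minus the initial number, which is at most $m$. Hence

$$
m\;\ge\;\sum_{v}\big(k_v-1-d(v)\big)\;=\;\sum_v k_v-n-2m. \qquad ∎
$$

**Theorem 4.4.** *Under the SN mode, the sequential dynamics reach an NE within $3m+n$ steps, for every initial configuration and update order. Under either update scheme, an SN game has an NE, and one can be found in $O(m^2)$ time.*

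*Proof.* Every sequential step that does not start at a fixed point contains a flip, so Lemma 4.3 gives the first claim. Simulating these steps costs $O(m)$ time each. By Observation 4.1, the result is an NE for both schemes. ∎

**Remark.** The pairing shows where the two modes differ. Under the SE mode, a flip from 0 to 1 requires only $z\ge\tau(v)-1$, so a pair of flips can have total gain 0.

### 4.3 Efficient algorithms for special classes

The next result is Theorem 4.6 of [13]; it is not needed for Table 1. The methods, sorting by threshold and deleting forced vertices, come from [13]. Condition (1) lets one procedure handle three of the four cases. In a directed graph, $N(v)$ and $d(v)$ refer to in-neighbors.

**Theorem 4.5.** *Under the SE mode and either update scheme, EQE and EQF can be solved in $O(m+n)$ time in each of these cases: (i) $G$ is complete; (ii) $G$ has no even cycle; (iii) $G$ is a directed acyclic graph; (iv) $\tau(v)\in\{1,d(v)+1\}$ for all $v$.*

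*Proof.* In case (i), a configuration with exactly $k$ zeros is a fixed point if and only if its zero set is $\{v:\tau(v)>k\}$. So we look for $k\in\{0,\dots,n\}$ with $|\{v:\tau(v)>k\}|=k$. A counting sort of the thresholds, truncated to $[0,n+1]$, does this in $O(n)$ time.

For the other cases, call $v$ *forced to 1* if $\tau(v)\le1$ and *forced to 0* if $\tau(v)>d(v)$. By (1), every fixed point gives a forced vertex the indicated state. While some vertex $v$ is forced, assign it that state (either one if both apply) and delete it. If the state is 0, also lower by one the threshold of each remaining $u$ with $v\in N(u)$.

Every fixed point agrees with the assigned states and restricts to a fixed point of the remaining system. A forced vertex stays forced under deletions, so a queue implements the procedure in linear time. If all vertices are deleted, we test the one candidate configuration in the original system. This always happens in case (iv), where all vertices are forced at the start. It also happens in case (iii), since a nonempty acyclic digraph has a vertex with $d(v)=0$, which is forced.

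Suppose that vertices remain in case (ii). Each satisfies $2\le\tau(v)\le d(v)$ in the remaining system. Every block of the remaining graph is an edge or an odd cycle. Indeed, a 2-connected graph other than a cycle contains three internally disjoint paths with common ends, and two of them form an even cycle.

Take a block containing at most one cut vertex. As all degrees are at least 2, it is an odd cycle, and all but at most one of its vertices have $d(v)=\tau(v)=2$. Each of its edges has such an endpoint, so by (1) each is cut in any fixed point. This is impossible on an odd cycle, and we report that there is no NE. ∎

## 5 Convergence

Theorem 4.4 covers the sequential SN dynamics. For synchronous games, we apply Lemma 4.3 to the doubled graph of [1, 4]. In that graph, an agent's dependence on its own state becomes an ordinary edge, so one argument covers both modes.

**Theorem 5.1.** *For arbitrary integer thresholds and every initial configuration, the synchronous dynamics converge within $6m+2n$ steps under the SN mode and within $6m+5n$ steps under the SE mode. Both bounds are $O(m)$.*

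*Proof.* Let $H$ have two layers, $V\times\{0\}$ and $V\times\{1\}$, with $(u,0)$ adjacent to $(v,1)$ whenever $u\in\Gamma(v)$. This relation between $u$ and $v$ is symmetric, so the neighborhood of $(v,i)$ is $\Gamma(v)\times\{1-i\}$. Give both copies of $v$ the threshold $\tau(v)$, and use the SN mode on $H$.

Place $C_0$ on layer 0 and $C_1$ on layer 1. In round $t=0,1,2,\dots$, update the vertices of layer $t \bmod 2$ one at a time. By induction, this layer holds $C_t$ when the round begins, and the other layer holds $C_{t+1}$. Each updated vertex reads only the other layer, so the round replaces $C_t$ by $C_{t+2}$.

Round $t$ thus contains a flip unless $C_{t+2}=C_t$. By Lemma 4.3, we have $C_{t+2}=C_t$ for some $t\le 3|E(H)|+2n$. Finally, $|E(H)|=\sum_v|\Gamma(v)|$, which is $2m$ for an SN game and $2m+n$ for an SE game. ∎

**Remark.** The explicit SN bounds in [13] are $3m-n$ sequential steps and $8m-2n$ synchronous steps. They assume $1\le\tau(v)\le d(v)$ for all $v$. Under this assumption, $z\geq1$ and $z'\le d(v)-1$ in Lemma 4.3, so a leftover flip has gain at least $2-d(v)$. The flips of $v$ then gain at least $k_v+1-d(v)$ in total, and the lemma gives $3m-n$ flips. Our two SN bounds become $3m-n$ and $6m-2n$, so the shorter proof loses nothing against [13].

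## 6 Conclusions and Future Work

The classification of Qiu et al. follows from two local facts. Under the SE mode, the stability condition (1) turns 4-cycles into variables and single vertices into clauses. Under the SN mode, opposite flips of a vertex together enlarge the cut, and doubling the graph carries this over to synchronous play in both modes. We do not claim that the constants in Table 1 are optimal. It would be interesting to see whether a finer treatment of the unpaired flips gives sharp bounds for arbitrary thresholds.
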